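# Exact efficiency bounds for diagonal ARH(1) prediction under non-Gaussian innovations

Claude

*Autonomous unpublished manuscript*

## Summary

This paper determines how far componentwise prediction of an autoregressive Hilbertian process of order one (ARH(1) process) can be improved. The autocorrelation operator is Hilbert–Schmidt with norm below one. It is diagonal in a known basis, as is the innovation covariance, and the innovation coordinates have bounded kurtosis.

For every such innovation law, $n$ times the minimax mean-square error in estimating the best predictor converges to $\sum_j1/I_j$. Here $I_j\in(0,\infty]$ is the Fisher information of the whole law for a shift along the $j$th basis vector. A single predictor, which does not know the law, attains this limit. The moment-based componentwise predictor misses it for every non-Gaussian law.

The gain can also be polynomial. Let the innovations be Gaussian curves with eigenvalues of order $j^{-\alpha}$, $\alpha>1$, divided by their norm. Let the autocorrelation coefficients be bounded by $aj^{-\beta}$, with $0<a<1$ and $\beta>1/2$. The minimax rates are then $n^{1-2\beta}$ in squared Hilbert–Schmidt norm and $n^{1-\alpha-2\beta}$ for prediction. The best componentwise rates are $n^{(1-2\beta)/(2\beta)}$ and $n^{-1}$. Finally, for innovations driven by a known pure-jump Lévy noise, two complete curves determine the operator.

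## 1. Introduction

Linear processes in function spaces are a standard framework for forecasting curves; see Bosq [2000] and Bosq and Blanke [2007]. For ARH(1) processes, convergence rates were obtained by Guillas [2001] for projection estimators, and by Caponera and Panaretos [2022] for Tikhonov estimators.

Álvarez-Liébana, Bosq and Ruiz-Medina [2017], hereafter ABR, considered an autocorrelation operator $\rho$ that is diagonal in the known eigenbasis of the autocovariance operator. Each coordinate is then a scalar AR(1) process, and ABR estimate each coefficient $\rho_j$, $j\le k_n$, from its own coordinate. With $C_j$ the autocovariance eigenvalues, they bound the mean-square Hilbert–Schmidt error by a multiple of
$$(nC_{k_n}^2)^{-1}+\sum_{j>k_n}\rho_j^2,$$
and deduce a bound for the plug-in predictor. Related diagonal models, with Gaussian noise, were studied by Ruiz-Medina and Álvarez-Liébana [2019] and de Hoop et al. [2023].

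Regarding optimality, Kara-Terki and Mourid [2016, 2019] proved local asymptotic normality and Hájek bounds when $\rho$ depends on a finite-dimensional parameter. Mas and Roche [2026] found minimax prediction rates for general operators, with a lower bound taken from the Gaussian submodel. The lower bound in [RS, 2026], for autoregressions of spherical random fields, uses independent frequency blocks, and is expressly not claimed for a fixed law with dependent blocks. These last two results describe the least favourable innovations in a class.

In this paper, the innovation law is fixed but arbitrary. The assumptions of ABR make its coordinates uncorrelated, but not independent, so the other coordinates can reveal part of the noise in the $j$th one. We determine exactly what this is worth for prediction at order $1/n$. We then obtain sharp rates, for both losses considered by ABR, in a case where it is worth a power of $n$.

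Several tools come from earlier work:

- Adaptation to an unknown error density is due, in the scalar case, to Stone [1975], Bickel [1982] and Kreiss [1987]. We use the variational Fisher information of Huber [1964], score fitting as in Cox [1985], and the van Trees argument [Gill and Levit, 1995]. No density or finite information is assumed here.
- Feasibility estimators are known to beat least squares under bounded noise in fixed dimension [Rangan and Goyal, 2001]. Our infinite-dimensional upper bound uses the small-ball method [Mendelson, 2015] and random rounding [Livshyts, 2021]. The matching lower bound combines entropy estimates with Bézout's theorem.
- Removing jumps in order to estimate a drift is familiar in continuous time; see, e.g., Mai [2014].

Section 2 contains the preliminaries. The exact constant is derived in Section 3, normalized Gaussian innovations are treated in Section 4, and Lévy noise in Section 5. Final comments are given in Section 6.

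## 2. Preliminaries

Let $H$ be a real separable Hilbert space with a known orthonormal basis $\{\phi_j,\ j\ge1\}$, and write $x_j=\langle x,\phi_j\rangle$. The norms of $H$ and $\ell^2$ are denoted by $\|\cdot\|$, the Hilbert–Schmidt norm by $\|\cdot\|_{\mathcal S}$, and the $L^q$ norm of a random variable by $\|\cdot\|_q$. The letter $c$ denotes positive constants that do not depend on $n$, $j$ or $\rho$.

We observe $X_0,\dots,X_n$ from the stationary solution of
$$X_t=\rho X_{t-1}+\varepsilon_t,\qquad t\in\mathbb Z,$$
where the $\varepsilon_t$ are independent with law $\mu$. Put $\mathcal F_t=\sigma(\varepsilon_s,\ s\le t)$ and $\mu(f)=\int f\,d\mu$.

**Assumption A1.** $\mu(x_j)=0$ and $\mu(x_jx_k)=\sigma_j^21_{j=k}$, where $\sigma_j>0$ and $\sigma_\varepsilon^2=\sum_j\sigma_j^2<\infty$.

**Assumption A2.** For a fixed $r\in(0,1)$, $\rho$ belongs to
$$\Theta_r=\Big\{\sum_j\rho_j\,\phi_j\otimes\phi_j:\ \sup_j|\rho_j|\le r,\ \sum_j\rho_j^2<\infty\Big\}.$$

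**Assumption A3.** There is $K<\infty$ such that $\mu(x_j^4)\le K\sigma_j^4$ for all $j$.

The autocovariance operator is then diagonal, with eigenvalues $C_j=\sigma_j^2/(1-\rho_j^2)$. Minkowski's inequality gives $\|X_{t,j}\|_4\le c\sigma_j$ and $E\|X_t\|^4\le c$.

*Remark 1.* This is the model of ABR, without an ordering of the $C_j$. By Bartlett's formula, A3 amounts to boundedness in $j$ of the asymptotic variances in their Assumption A4.

A set $\Theta\subset\Theta_r$ is called *full* if, for every $J$, it has an element whose first $J$ coefficients can vary over a small cube without leaving $\Theta$. Examples are $\Theta_r$, arbitrarily small Hilbert–Schmidt balls in $\Theta_r$, and, with $r=a$,
$$\Theta(a,\beta)=\{\rho:\ |\rho_j|\le aj^{-\beta},\ j\ge1\},\qquad 0<a<1,\quad\beta>1/2.$$

Let $R_n(\widehat X,\rho)=E\|\widehat X-\rho X_n\|^2$, and define
$$\mathcal P_n=\inf_{\widehat X}\sup_{\rho\in\Theta}R_n(\widehat X,\rho),\qquad \mathcal E_n=\inf_{\widehat\rho}\sup_{\rho\in\Theta}E\|\widehat\rho-\rho\|_{\mathcal S}^2 .$$
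The infima run over all measurable functions of the sample, which may depend on $\mu$ and $\Theta$. A procedure is *componentwise* if its $j$th coordinate, or $j$th diagonal coefficient, uses only $X_{0,j},\dots,X_{n,j}$. The infima over such procedures are denoted by $\mathcal P_n^{\rm cw}$ and $\mathcal E_n^{\rm cw}$.

Let $\mathcal T$ be the linear span of the functions $\cos\langle u,x\rangle$ and $\sin\langle u,x\rangle$, where $u$ has finitely many nonzero coordinates. By uniqueness of Fourier transforms, $\mathcal T$ is dense in $L^2$ of every probability on $H$. The same holds for its analogue on $H^{n+1}$. Define
$$v_j(\mu)=\inf\{\mu(f^2):\ f\in\mathcal T,\ \mu(\partial_jf)=1\},\qquad I_j=\frac1{v_j(\mu)},\qquad \kappa(\mu)=\sum_jv_j(\mu).\tag{1}$$
Let $\mu^\otimes$ be the product of the coordinate marginals of $\mu$. It also satisfies A1 and A3.

**Lemma 1.** *Under A1, the following assertions hold.*

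*(i) $I_j<\infty$ if and only if some $s_j\in L^2(\mu)$ satisfies $\mu(\partial_jf)=\mu(fs_j)$ for all $f\in\mathcal T$. In that case, $\mu(s_j)=0$ and $I_j=\mu(s_j^2)$.*

*(ii) Restricting the infimum in (1) to functions of $x_j$ gives $v_j(\mu^\otimes)$. Moreover, $v_j(\mu)\le v_j(\mu^\otimes)\le\sigma_j^2$.*

*(iii) $\kappa(\mu)=\sigma_\varepsilon^2$ if and only if $\mu$ is Gaussian.*

**Proof.** The number $I_j$ is the squared $L^2(\mu)$ norm of the functional $f\mapsto\mu(\partial_jf)$. Thus (i) is Riesz's theorem.

Under $\mu^\otimes$, integrating out the other coordinates preserves $\mathcal T$ and the constraint in (1), and does not increase the norm. This gives the first claim and the first inequality in (ii). The second inequality follows by normalizing $\sin(ux_j)/u$ and letting $u\to0$.

If $\kappa(\mu)=\sigma_\varepsilon^2$, then $I_j=\sigma_j^{-2}$ for all $j$. The same limit gives $\mu(x_js_j)=1$, so equality in the Cauchy–Schwarz inequality forces $s_j=x_j/\sigma_j^2$. By (i), the characteristic function satisfies $\partial_j\widehat\mu(u)=-\sigma_j^2u_j\widehat\mu(u)$, and $\mu$ is Gaussian. The converse is Gaussian integration by parts. ∎

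Let $\Pi$ be the projection of $\mathbb R$ onto $[-1,1]$. With $0/0=0$, put
$$\overline\rho_{l,j}=\Pi\left(\frac{\sum_{t=1}^lX_{t-1,j}X_{t,j}}{\sum_{t=1}^lX_{t-1,j}^2}\right).$$

**Lemma 2.** *Under A1–A3, for $l\ge2$, the following assertions hold.*

*(i) $\|\overline\rho_{l,j}-\rho_j\|_4\le cl^{-1/2}$.*

*(ii) The averages of $X_{t,j}$ and of $X_{t,j}X_{t,k}-C_j1_{j=k}$ over $l$ consecutive times have $L^2$ norm at most $cl^{-1/2}$.*

*(iii) If $\widehat\rho$ is diagonal and $\mathcal F_{n-l}$-measurable, with $|\widehat\rho_j|\le1$, then*
$$R_n(\widehat\rho X_n,\rho)\le\sum_jC_jE(\widehat\rho_j-\rho_j)^2+cr^{2l}.$$

**Proof.** For (i), rescale so that $\sigma_j=1$. We have
$$\sum_{t=1}^{l-1}\varepsilon_{t,j}^2\le4\sum_{t=1}^lX_{t-1,j}^2,\qquad Ee^{-u\varepsilon_{t,j}^2}\le e^{-u+Ku^2/2},\quad u>0.$$
Hence the denominator exceeds $(l-1)/8$, except with probability at most $e^{-(l-1)/(8K)}$. Burkholder's inequality gives $\|\sum_{t=1}^lX_{t-1,j}\varepsilon_{t,j}\|_4\le c\sqrt l$. Since the error never exceeds $2$, (i) follows.

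Each process $Y_t$ in (ii) has bounded variance and satisfies $E(Y_t\mid\mathcal F_{t-1})=bY_{t-1}$, with $b=\rho_j$ or $b=\rho_j\rho_k$. Its covariances therefore decay geometrically.

For (iii), note that $E(X_{n,j}^2\mid\mathcal F_{n-l})\le C_j+r^{2l}X_{n-l,j}^2$. ∎

## 3. Estimation and prediction results

We first construct the predictor. For $n$ large, set
$$L=\lfloor\ln n\rfloor,\qquad m=\lfloor n/L\rfloor,\qquad N=n-3m.$$
Enumerate as $p_1=0,p_2,\dots$ the elements of $\mathcal T$ with rational coefficients and frequencies. Let $\mathcal T_L$ consist of those among $p_1,\dots,p_L$ that depend only on $x_1,\dots,x_L$ and are bounded by $L$, together with the norms of their gradients and Hessians. These finite sets increase and exhaust the list.

Put $\widetilde\rho_j=\overline\rho_{m,j}$ and $\widetilde C_j=m^{-1}\sum_{t=1}^mX_{t,j}^2$. Let $\widetilde\mu$ be the empirical law of the residuals $X_t-\widetilde\rho X_{t-1}$, $1\le t\le m$. For $j\le L$ and a law $\nu$, write
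$$f_{p,\nu}(x)=p(x)+\{1-\nu(\partial_jp)\}\,x_j .$$
Let $\widehat p$ be the first minimizer of $\operatorname{Var}_{\widetilde\mu}f_{p,\widetilde\mu}$ in $\mathcal T_L$, and set $\widehat f_j=f_{\widehat p,\widetilde\mu}-\widetilde\mu(f_{\widehat p,\widetilde\mu})$. Thus $\widetilde\mu(\widehat f_j)=0$ and $\widetilde\mu(\partial_j\widehat f_j)=1$.

On the event $\Omega_j=\{j\le L,\ \widetilde C_j\ge1/L\}$, define
$$\widehat\rho_j=\Pi\Big(\widetilde\rho_j+\frac1{N\widetilde C_j}\sum_{t=2m+1}^{n-m}X_{t-1,j}\,\widehat f_j(X_t-\widetilde\rho X_{t-1})\Big).\tag{2}$$
Otherwise, set $\widehat\rho_j=\overline\rho_{n-m,j}$. The predictor is
$$\widehat X^*=\sum_j\widehat\rho_jX_{n,j}\phi_j .$$
It depends on neither $\mu$ nor $r$.

### 3.1 Upper bound for an unknown innovation law

**Proposition 1.** *For every $\mu$ satisfying A1 and A3, and every $r\in(0,1)$,*
$$\limsup_{n\to\infty}\ n\sup_{\rho\in\Theta_r}R_n(\widehat X^*,\rho)\le\kappa(\mu).$$

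**Proof.** The symbol $\widetilde O$ denotes a bound up to a constant times a fixed power of $L$, uniform in $\rho\in\Theta_r$ and $j\le L$. Put $\delta=\widetilde\rho-\rho$ and $\Delta=\max_{k\le L}|\delta_k|$. By Lemma 2, $\|\Delta\|_4=\widetilde O(n^{-1/2})$.

*Step 1: the fitted function.* In its first $L$ coordinates, the $t$th residual is within $\Delta\|X_{t-1}\|$ of $\varepsilon_t$. Let $p\in\mathcal T_L$. The functions $q\in\{p,\partial_jp,x_j\}$ are $L$-Lipschitz, so
$$\|\widetilde\mu(q)-\mu(q)\|_2=\widetilde O(n^{-1/2}).$$
For $q\in\{p^2,px_j,x_j^2\}$, replacing a residual by $\varepsilon_t$ changes $q$ by at most
$$cL^2\Delta\|X_{t-1}\|\,(1+\|\varepsilon_t\|+\|X_{t-1}\|).$$
Hence the same bound holds in $L^1$ for these three functions.

Since $|1-\nu(\partial_jp)|\le1+L$, both $\operatorname{Var}_{\widetilde\mu}f_{p,\widetilde\mu}$ and $\operatorname{Var}_\mu f_{p,\widetilde\mu}$ are within $\widetilde O(n^{-1/2})$ of $\operatorname{Var}_\mu f_{p,\mu}$ in $L^1$. There are at most $L$ candidates $p$. Therefore,
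$$E\operatorname{Var}_\mu\widehat f_j\le v_{j,L}+\widetilde O(n^{-1/2}),\qquad \|\mu(\widehat f_j)\|_2+\|\mu(\partial_j\widehat f_j)-1\|_2=\widetilde O(n^{-1/2}),\tag{3}$$
where $v_{j,L}=\min_{p\in\mathcal T_L}\operatorname{Var}_\mu f_{p,\mu}$. Also, $\operatorname{Var}_\mu\widehat f_j\le cL^2$ always.

Taking $p=0$ gives $v_{j,L}\le\sigma_j^2$. Moreover, $f_{p,\mu}=p$ when $\mu(\partial_jp)=1$, and $\operatorname{Var}_\mu f_{p,\mu}$ is continuous in the coefficients and frequencies of $p$. Thus $\lim_Lv_{j,L}\le v_j(\mu)$.

*Step 2: expansion of the correction.* Let $X'_m$ have the stationary law and be independent of all innovations. Put $X'_t=\rho X'_{t-1}+\varepsilon_t$ for $t>m$. For $t>2m$, the difference $X_{t-1}-X'_{t-1}$ is $O(r^m)$ in $L^4$.

The summands in (2) equal $X_{t-1,j}\widehat f_j(\varepsilon_t-\delta X_{t-1})$. The second factor has $L^4$ norm $\widetilde O(1)$, and $\widehat f_j$ is $(2L+1)$-Lipschitz. Replacing $X$ by $X'$ thus changes each summand by $\widetilde O(r^m)$ in $L^2$. The variables $(X'_{t-1},\varepsilon_t)$, $t>2m$, are independent of $\mathcal F_m$.

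By Taylor's formula, the average of the new summands is
$$A+\mu(\widehat f_j)\frac1N\sum_tX'_{t-1,j}-\sum_{k\le L}\delta_kB_k+T,$$
where
$$A=\frac1N\sum_tX'_{t-1,j}\{\widehat f_j(\varepsilon_t)-\mu(\widehat f_j)\},\qquad B_k=\frac1N\sum_tX'_{t-1,j}X'_{t-1,k}\,\partial_k\widehat f_j(\varepsilon_t),$$
and $|T|\le L\Delta^2N^{-1}\sum_t\|X'_{t-1}\|^3$. By independence, the second term and $T$ are $\widetilde O(n^{-1})$ in $L^{4/3}$.

Centring $\partial_k\widehat f_j(\varepsilon_t)$ splits $B_k$ into an average of martingale differences and a term covered by Lemma 2(ii). With (3), this gives
$$\|B_k-\widetilde C_j1_{k=j}\|_2=\widetilde O(n^{-1/2}).$$
Diagonality is essential here: errors in the other coefficients have no first-order effect on (2). By Hölder's inequality, the argument of $\Pi$ in (2) equals
$$\rho_j+(A+W)/\widetilde C_j,\qquad\text{with }\|W\|_{4/3}=\widetilde O(n^{-1}).$$

*Step 3: summation.* On $\Omega_j$,
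$$|\widehat\rho_j-\rho_j|\le|A|/\widetilde C_j+\min(2,L|W|).$$
The last term has second moment at most $2^{2/3}E|LW|^{4/3}=\widetilde O(n^{-4/3})$. Furthermore,
$$E(A^2\mid\mathcal F_m)=\frac{C_j}N\operatorname{Var}_\mu\widehat f_j,\qquad E\big\{|(C_j/\widetilde C_j)^2-1|\,1_{\Omega_j}\big\}=\widetilde O(n^{-1/2}).$$
It follows from (3) that
$$nC_jE\{(\widehat\rho_j-\rho_j)^21_{\Omega_j}\}\le\frac nN\,v_{j,L}+\widetilde O(n^{-1/6}).$$
Since $n/N\to1$, dominated convergence shows that the sum over $j\le L$ has upper limit at most $\kappa(\mu)$.

For all $j\geq1$, Lemma 2(i) gives
$$nC_jE\{(\widehat\rho_j-\rho_j)^21_{\Omega_j^c}\}\le c\sigma_j^2P(\Omega_j^c)^{1/2}.$$
For fixed $j$, this probability tends to zero uniformly in $\rho$. Hence the sum of these terms tends to zero. Lemma 2(iii) completes the proof. ∎

### 3.2 Lower bound for a known innovation law

Fix $j$ with $I_j<\infty$. Let $\rho\in\Theta_r$ be random and independent of the innovations, with independent coefficients. Suppose that $\theta=\rho_j$ has density
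$$w(\theta)=b^{-1}\cos^2\{\pi(\theta-\theta_0)/(2b)\},\qquad|\theta-\theta_0|\le b,\tag{4}$$
whose Fisher information is $\pi^2/b^2$. Set $u_0=\sum_{i\ge1}i\theta^{i-1}\varepsilon_{-i,j}$ and $u_t=X_{t-1,j}$ for $t\ge1$. Define
$$M_n=\sum_{t=0}^nu_ts_j(\varepsilon_t),\qquad S=M_n+w'(\theta)/w(\theta).$$

**Lemma 3.** *Under A1–A3, every square-integrable function $F$ of the sample satisfies $E(FS)=0$ and $E(\theta FS)=-EF$. Consequently,*
$$E(F-\theta)^2\ge\big(\pi^2b^{-2}+cn\sigma_j^2I_j\big)^{-1}.\tag{5}$$

**Proof.** First let $F$ be a trigonometric polynomial. Regard $X_t=\sum_{i\ge0}\rho^i\varepsilon_{t-i}$ as a function of $\rho$ and the innovations. Since $\partial_\theta X_{t,j}=\sum_{i=0}^t\theta^{t-i}u_i$, we have
$$\partial_\theta F=\sum_{i=0}^nu_i\,\frac{\partial F}{\partial\varepsilon_{i,j}}.$$
As a function of $\varepsilon_i$ alone, $F$ belongs to $\mathcal T$ and $u_i$ is constant. Lemma 1(i) therefore gives $\partial_\theta E(F\mid\rho)=E(FM_n\mid\rho)$. Integration by parts against $w$ and $\theta w$ proves the two identities. They extend by density, since $S\in L^2$.

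Finally, $E\{(F-\theta)S\}=1$ and the terms of $S$ are orthogonal. The Cauchy–Schwarz inequality gives (5). ∎

**Proposition 2.** *Under A1–A3, for every full set $\Theta$, $\liminf_nn\mathcal P_n\ge\kappa(\mu)$.*

**Proof.** Fix $J$. Give $\rho_1,\dots,\rho_J$ independent priors of the form (4), with the other coefficients fixed, so that $\rho\in\Theta$. Take $j\le J$ with $I_j<\infty$, and write $x_t=X_{t,j}$. Let $C^-$ and $C^+$ be the extreme values of $C_j$ under the prior, and let $\psi$ be the projection onto $[-T,T]$.

For a predictor with finite Bayes risk, apply Lemma 3 to $\widehat X_j\psi(x_n)$ and to $x_n\psi(x_n)$. This yields
$$E\{(\widehat X_j-\theta x_n)\,\psi(x_n)S\}=E\{x_0\psi(x_0)\}.\tag{6}$$

Write $s_j=s'+s''$, where $s'$ is bounded and centred and $\|s''\|_2\le\epsilon$. Split $M_n=M_n'+M_n''$ accordingly. Then
$$\|\psi(x_n)S\|_2\le T\pi/b+cT\epsilon\sqrt n+\|x_nM_n'\|_2 .$$
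With $l=\lfloor n^{1/4}\rfloor$,
$$x_nM_n'=(x_n-\theta^lx_{n-l})M'_{n-l}+\theta^lx_{n-l}M'_{n-l}+x_n(M_n'-M'_{n-l}).$$
By A3, the last two terms have $L^2$ norms $O(nr^l)$ and $O(l)$. Given $\rho$, the two factors of the first term are independent, so its second moment is at most $C^+(nC^++c)\|s'\|_2^2$. Letting $n\to\infty$ and then $\epsilon\to0$,
$$\limsup_nn^{-1}\|\psi(x_n)S\|_2^2\le(C^+)^2I_j .$$
Apply the Cauchy–Schwarz inequality to (6), and let $T\to\infty$:
$$\liminf_n\ n\inf_{\widehat X}E(\widehat X_j-\theta x_n)^2\ge(C^-/C^+)^2\,v_j(\mu).$$
This bound is trivial when $I_j=\infty$. Sum over $j\le J$, let $b\to0$, and then let $J\to\infty$. ∎

**Corollary 1.** *Under A1–A3, for every full set $\Theta$,*
$$n\mathcal P_n\to\kappa(\mu)=\sum_j\frac1{I_j},\qquad n\mathcal P_n^{\rm cw}\to\kappa(\mu^\otimes).$$
*For every $\rho\in\Theta_r$ and every deterministic $k_n\to\infty$, the predictor of ABR satisfies $\liminf_nnR_n\ge\sigma_\varepsilon^2$. This exceeds $\kappa(\mu)$ unless $\mu$ is Gaussian.*

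**Proof.** The first limit follows from Propositions 1 and 2.

A componentwise procedure has the same risk under $\mu$ and $\mu^\otimes$, which gives the lower half of the second limit. For the upper half, restrict $p$ in the definition of $\widehat f_j$ to functions of $x_j$. The predictor becomes componentwise, and the proof of Proposition 1 applies with Lemma 1(ii).

For fixed $j$ and $l=\lfloor n^{1/4}\rfloor$, the error of the ABR estimator of $\rho_j$, multiplied by $\sqrt n$, is
$$C_j^{-1}n^{-1/2}\sum_{t=1}^{n-l}X_{t-1,j}\varepsilon_{t,j}+o_P(1).$$
By the martingale central limit theorem, the leading term tends in law to $N(0,\sigma_j^2/C_j)$. It is independent of $X_{n,j}-\rho_j^lX_{n-l,j}=X_{n,j}+o_P(1)$. By Fatou's lemma, the $j$th coordinate contributes at least $\sigma_j^2$ to the lower limit. The last claim is Lemma 1(iii). ∎

## 4. The normalized Gaussian case

Let the $g_{t,j}$ be independent standard normal variables, and let $\lambda_j\asymp j^{-\alpha}$ with $\alpha>1$. Put
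$$G_t=\sum_j\lambda_j^{1/2}g_{t,j}\phi_j,\qquad\varepsilon_t=G_t/\|G_t\|.\tag{7}$$
In this section, $\Theta=\Theta(a,\beta)$, and $\mathcal F_t$ is generated by $\rho$ and $G_s$, $s\le t$. Write
$$\eta_{t,j}=\lambda_j^{-1/2}\varepsilon_{t,j},\qquad\xi_{t,j}=\lambda_j^{-1/2}X_{t,j},$$
and denote coordinatewise products by $\circ$.

Let $m=\lfloor n/2\rfloor$. Define $\check\rho$ as the element of least Hilbert–Schmidt norm in
$$\{\rho'\in\Theta:\ \|X_t-\rho'X_{t-1}\|\le1,\ 1\le t\le m\}.$$
This set is compact and convex, and it contains $\rho$.

**Proposition 3.** *Let $\alpha>1$, $\beta>1/2$ and $0<a<1$. The innovations (7) satisfy A1 and A3, with $\sigma_j^2\asymp j^{-\alpha}$. Over $\Theta(a,\beta)$,*
$$\mathcal E_n\asymp n^{1-2\beta},\qquad\mathcal P_n\asymp n^{1-\alpha-2\beta},\tag{8}$$
*and these rates are attained by $\check\rho$ and $\check\rho X_n$. In contrast,*
$$\mathcal E_n^{\rm cw}\asymp n^{(1-2\beta)/(2\beta)},\qquad\mathcal P_n^{\rm cw}\asymp n^{-1}.\tag{9}$$
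*For Gaussian innovations with the same covariance, (9) gives the unrestricted minimax rates.*

*Remark 2.* The first simulation example of ABR has exponents $\alpha=2.4$ and $\beta=1.1$. For these values, the estimation rate moves from $n^{-6/11}$ to $n^{-1.2}$, and the prediction rate from $n^{-1}$ to $n^{-3.6}$.

The proof occupies the next three subsections.

### 4.1 Marginal laws and componentwise rates

Fix $t$ and $j$. Write $g=g_{t,j}$, $\eta=\eta_{t,j}$ and $R^2=\|G_t\|^2-\lambda_jg^2$. For every $d$, $R^2$ dominates a fixed multiple of a $\chi_d^2$ variable. Hence all moments of $R$ and $1/R$ are bounded uniformly in $j$, and so are those of $\eta_{t,j}$ and $\xi_{t,j}$.

Given $R$, the map $g\mapsto\eta=g(R^2+\lambda_jg^2)^{-1/2}$ is increasing, with
$$V:=\frac{dg}{d\eta}=\frac{(R^2+\lambda_jg^2)^{3/2}}{R^2}.$$
The conditional density of $\eta$ is thus at most $c(R+R^{-2})$. Hence $\eta_{t,j}$ and $\xi_{t,j}$ have uniformly bounded densities. In particular,
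$$\sigma_j^2\asymp\lambda_j,\qquad E|\xi_{t,j}|^{-1/2}\le c.\tag{10}$$
Assumption A3 follows, and A1 follows from symmetry under sign changes of the coordinates.

Gaussian integration by parts gives $Ef'(\eta)=E\{f(\eta)(gV-\partial_gV)\}$. The last factor has bounded second moment, so $v_j(\mu^\otimes)\asymp\sigma_j^2$. Corollary 1 now gives the second rate in (9).

For the first rate, take $J=\lceil n^{1/(2\beta)}\rceil$. Truncating $\overline\rho_{n,j}$ at $j=J$ gives risk $O(J/n+J^{1-2\beta})$. Conversely, apply (5) under $\mu^\otimes$ to each $j\le J$, with $\theta_0=0$ and $b=aJ^{-\beta}$. This gives the lower bound $cJ/n$.

For Gaussian innovations, $\sigma_j^2I_j=1$, and the same arguments apply to unrestricted procedures.

### 4.2 Upper bounds in (8)

Put $\delta=\check\rho-\rho$. Since $\|\varepsilon_t-\delta X_{t-1}\|\le1=\|\varepsilon_t\|$, we have $\langle\varepsilon_t,\delta X_{t-1}\rangle\ge0$ for $1\le t\le m$. Define
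$$\ell_t(y)=\sum_jy_j\eta_{t,j}\xi_{t-1,j},\qquad\mathcal B=\{y:\ |y_j|\le b_j,\ j\geq1\},\qquad b_j=bj^{-\gamma},$$
where $\gamma=\alpha+\beta>3/2$. For a suitable constant $b$, the vector $y=(\lambda_j\delta_j)_j$ satisfies
$$y\in\mathcal B,\qquad\ell_t(y)\ge0\quad(1\le t\le m).\tag{11}$$
We show that, with high probability, every solution of (11) is small.

*Step 1: a fixed direction.* Let $z$ be a finitely supported unit vector, and choose $M$ with $P(\|G_t\|>M)\le1/24$. The Paley–Zygmund inequality gives $P(\|z\circ g_t\|^2\ge1/2)\ge1/12$. Hence $\|z\circ\eta_t\|\ge1/(2M)$ with probability at least $1/24$. Since $\eta_{t-1}$ is symmetric and independent of $\mathcal F_{t-2}$,
$$P\{\|z\circ\xi_{t-1}\|\ge1/(2M)\mid\mathcal F_{t-2}\}\ge1/48 .$$
Given $\mathcal F_{t-1}$, the variable $\|G_t\|\ell_t(z)$ is $N(0,\|z\circ\xi_{t-1}\|^2)$. As $P(g\le-1)-1/24>1/10$,
$$P\{\ell_t(z)\le-1/(2M^2)\mid\mathcal F_{t-2}\}\ge1/480 .$$
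Apply Azuma's inequality along even times. There are $c_0,c_1>0$ such that every finitely supported $z$ satisfies
$$\sum_{t=1}^m\{\ell_t(z)_-\}^2\ge c_1m\|z\|^2\tag{12}$$
with probability at least $1-e^{-c_0m}$. Here $x_-=\max(-x,0)$.

*Step 2: rounding.* Let $k=\lfloor\epsilon m\rfloor$ and $h=k^{-\gamma}$. The constants $\epsilon$ and $A$ will be chosen in Step 3. Put $w_j=1+\sqrt{j/k}$. Since $\gamma>3/2$, there is $c_2\ge1$, independent of $k$, with
$$\sum_{j>k}w_jb_j\le c_2kh.$$
Set $d_j=h^2$ for $j\le k$, and $d_j=hb_j$ for $j>k$. Then $\sum_jd_j\le2c_2kh^2$. Let
$$Q=\sum_jd_j\sum_{t=1}^m\eta_{t,j}^2\xi_{t-1,j}^2 .$$

Fix the sample, and take $y\in\mathcal B$ with $\|y\|=A\sqrt k\,h$. Round the $y_j$ independently, and without bias, to neighbouring points $z_j$ of $h\mathbb Z$. Under this randomization, $E|z_j|=|y_j|$ and $\operatorname{Var}z_j\le\min(h^2,h|y_j|)\le d_j$. Three applications of Markov's inequality show that some outcome satisfies
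$$\sum_jw_j|z_j|\le4(2A+c_2)kh,\qquad\|z-y\|^2\le8c_2kh^2,\qquad\sum_{t=1}^m\ell_t(z-y)^2\le4Q.\tag{13}$$
Let $\mathcal N$ be the deterministic set of lattice sequences satisfying the first inequality. Its elements are finitely supported. Since $\sum_je^{-\sqrt{j/k}}\le2k$,
$$|\mathcal N|\le e^{4(2A+c_2)k}\prod_j\sum_{u\in\mathbb Z}e^{-w_j|u|}\le e^{(8A+4c_2+4)k}.$$

*Step 3: a uniform bound.* Jensen's inequality gives $\xi_{t,j}^4\le(1-a)^{-3}\sum_{i\ge0}a^i\eta_{t-i,j}^4$. Hence $Q/(m\sum_jd_j)$ is at most a constant times a convex combination of the averages $m^{-1}\sum_t\eta_{t-i,j}^4$. Each is an average of independent variables, with bounded mean and centred $L^{2q}$ norm $O(m^{-1/2})$, for every $q$. By the inequalities of Minkowski and Markov, there is $c_3$, independent of $A$ and $\epsilon$, such that
$$Q\le c_3mkh^2\tag{14}$$
with probability $1-O(m^{-q})$, for every $q$.

Choose $A>\sqrt{4c_3/c_1}+\sqrt{8c_2}$, and then $\epsilon>0$ with $(8A+4c_2+4)\epsilon\le c_0/2$. With probability $1-O(n^{-q})$, (14) holds and (12) holds for all $z\in\mathcal N$.

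On this event, suppose that a solution of (11) has norm $A\sqrt k\,h$, and take $z$ as in (13). Since $\ell_t(z)_-\le|\ell_t(z-y)|$, we get $c_1\|z\|^2\le4c_3kh^2$. Then $\|y\|\le\|z\|+\|z-y\|<A\sqrt k\,h$, a contradiction. Solutions of (11) can be scaled down, so none has a larger norm either.

Thus $\sum_j\lambda_j^2\delta_j^2\le cn^{1-2\gamma}$ on this event. Splitting at $j=n$ gives, for $s\in\{0,1\}$,
$$\sum_j\lambda_j^s\delta_j^2\le cn^{(2-s)\alpha}n^{1-2\gamma}+c\sum_{j>n}j^{-s\alpha-2\beta}\le cn^{1-s\alpha-2\beta}.$$
These sums are bounded on the exceptional event. Taking $q$ large and using Lemma 2(iii) proves both upper bounds.

### 4.3 Lower bounds in (8)

Each transition supplies one exact equation, $\|X_t-\rho X_{t-1}\|=1$. We let one block of $n$ coefficients absorb these $n$ equations. The sample then carries only $O(n)$ units of information about a second block. Write $\operatorname{Ent}$ for differential entropy and $\operatorname{MI}$ for mutual information.

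For $n\ge5$, put
$$B_1=\{n+1,\dots,2n\},\qquad B_2=\{2n+1,\dots,3n\},\qquad B=B_1\cup B_2,\qquad\omega=\tfrac a2(3n)^{-\beta}.$$
Let $\rho_j=\omega\theta_j$ on $B$, with the $\theta_j$ independent and uniform on $[1,2]$. Let $\rho_j=0$ elsewhere. Then $\rho\in\Theta$ and $n\omega^2\le1$. Define
$$Z=\big(G_0,X_0,(g_{t,j})_{1\le t\le n,\ j\notin B}\big),\qquad Y=(\xi_{t,j})_{1\le t\le n,\ j\in B},$$
$$q_t=\frac1{\omega\lambda_n\sqrt n}\sum_{j\in B}(\varepsilon_{t,j}^2-X_{t,j}^2),\qquad1\le t\le n.$$
The sample is a function of $(Z,Y,q)$. Indeed, $X_t$ and $\varepsilon_t$ agree outside $B$. The direction of that part is given by $Z$, and its norm by $(Y,q)$.

*Step 1: $\operatorname{MI}(\theta;Z,Y)\le cn$.* At a fixed time $t$, put
$$R^2=\sum_{j\notin B}\lambda_jg_{t,j}^2,\qquad U=\sum_{j\in B}\lambda_jg_{t,j}^2,\qquad D=R^2+EU.$$
Given $R$, the map $g_{t,B}\mapsto\eta_{t,B}$ is injective on $\mathbb R^{2n}$, with Jacobian $R^2(R^2+U)^{-n-1}$. We have $E\ln\{R^2/(R^2+U)\}\ge-c$, and $E\ln(R^2+U)\le E\ln D$ by Jensen's inequality. Therefore,
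$$\operatorname{Ent}(\eta_{t,B}\mid R)\ge nE\ln(2\pi e/D)-c\ge-cn.\tag{15}$$

The components of $Z$ other than $X_0$ are independent of $(\theta,X_{-1})$, and they determine $\varepsilon_0$. Hence $\operatorname{MI}(\theta;Z)=\operatorname{MI}(\theta;\theta\circ\xi_{-1,B})$. The vector $\theta\circ\xi_{-1,B}$ has entropy at most $cn$, because its coordinates have bounded second moments. Since $\theta_j\ge1$, its entropy given $\theta$ is at least the left side of (15). Thus $\operatorname{MI}(\theta;Z)\le cn$.

Given $(Z,\theta)$, $Y$ is the image of $(\eta_{t,B})_{1\le t\le n}$ under an affine map of determinant one. So
$$\operatorname{Ent}(Y\mid Z,\theta)=n\operatorname{Ent}(\eta_{t,B}\mid R).$$
Given $R$, the variables $g_{t,j}^2$ and $(R^2+U)^{-1}$ are negatively correlated for $j\in B$. Also,
$$\frac D{R^2+U}=1-\frac{U-EU}D+\frac{(U-EU)^2}{D(R^2+U)}.$$
Consequently,
$$E(\xi_{t,j}^2\mid R)\le E\{(R^2+U)^{-1}\mid R\}+c\omega^2\le D^{-1}\big(1+R^{-4}\operatorname{Var}U+cD\omega^2\big).$$
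The Gaussian maximum entropy bound and (15) now give
$$\operatorname{Ent}(\xi_{t,B}\mid R)-\operatorname{Ent}(\eta_{t,B}\mid R)\le n\,E(R^{-4})\operatorname{Var}U+cn\omega^2+c\le c,$$
since $E(R^{-4})\le c$ and $\operatorname{Var}U\le cn^{1-2\alpha}$. By subadditivity of entropy over $t$, $\operatorname{MI}(\theta;Y\mid Z)\le cn$. This proves the claim.

*Step 2: a determinant.* Let $\Gamma$ be the $n\times n$ matrix with rows $\Gamma_t=(g_{t,j}\xi_{t-1,j})_{j\in B_1}$. Each row has a density given the past, so $\Gamma$ is almost surely invertible. Let $P_t$ project onto the orthogonal complement of the first $t-1$ rows. Its rank is $l=n-t+1$, and $(\det\Gamma)^2=\prod_t\|P_t\Gamma_t\|^2$.

Given $\mathcal F_{t-1}$, $\|P_t\Gamma_t\|^2$ is a weighted sum of $\chi_1^2$ variables. Its total weight is
$$\sum_{j\in B_1}(P_t)_{jj}\,\xi_{t-1,j}^2\ge l^5\Big(\sum_{j\in B_1}|\xi_{t-1,j}|^{-1/2}\Big)^{-4}.$$
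This is Jensen's inequality for the probability weights $(P_t)_{jj}/l\le1/l$. By concavity of the logarithm and (10),
$$E\ln\|P_t\Gamma_t\|^2\ge5\ln l-4\ln n-c.$$
Summing over $l$ gives
$$E\ln|\det\Gamma|\ge\tfrac n2\ln n-cn.\tag{16}$$

*Step 3: the exact equations.* Let $W=(Z,Y,\theta_{B_2})$. Substituting $\varepsilon_{t,j}=X_{t,j}-\omega\theta_jX_{t-1,j}$ shows that, given $W$, $q=\Phi(\theta_{B_1})$ for a quadratic map $\Phi:\mathbb R^n\to\mathbb R^n$. At the true parameter,
$$\frac{\partial\Phi_t}{\partial\theta_j}=-\frac{2\lambda_j}{\lambda_n\sqrt n\,\|G_t\|}\,\Gamma_{t,j}.$$
By (16), $E\ln|\det\Phi'|\ge-cn$.

By Bézout's theorem, $n$ equations of degree at most two in $n$ unknowns have at most $2^n$ solutions with nonzero Jacobian. Given $(W,q)$, the law of $\theta_{B_1}$ is therefore discrete, with Shannon entropy at most $n\ln2$. The change of variables formula, summed over these branches, gives
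$$\operatorname{Ent}(q\mid W)\ge\operatorname{Ent}(\theta_{B_1}\mid W)+E\ln|\det\Phi'|-n\ln2\ge-cn.$$
Here we used $\operatorname{Ent}(\theta_{B_1}\mid W)=-\operatorname{MI}(\theta_{B_1};Z,Y\mid\theta_{B_2})$ and Step 1.

On the other hand,
$$\omega\lambda_n\sqrt n\,q_t=-2\sum_{j\in B}\rho_j\varepsilon_{t,j}X_{t-1,j}-\sum_{j\in B}\rho_j^2X_{t-1,j}^2 .$$
The first sum has orthogonal terms, and $L^2$ norm at most $c\omega\lambda_n\sqrt n$. The second has $L^2$ norm at most $cn\omega^2\lambda_n$. Hence $Eq_t^2\le c$, and $\operatorname{Ent}(q)\le cn$. Altogether,
$$\operatorname{MI}(\theta_{B_2};X_0,\dots,X_n)\le\operatorname{MI}(\theta;Z,Y)+\operatorname{Ent}(q)-\operatorname{Ent}(q\mid W)\le cn.\tag{17}$$

*Step 4: from information to risk.* Let $\widehat\theta$ be any function of the sample, and put $V_j=\widehat\theta_j-\theta_j$. By (17), the conditional entropy of $(V_j)_{j\in B_2}$ given the sample is at least $-cn$. The maximum entropy bound $\operatorname{Ent}(V)\le c+\frac52\ln E|V|^{2/5}$ then gives
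$$\frac1n\sum_{j\in B_2}\ln E|V_j|^{2/5}\ge-c.$$
By Hölder's inequality,
$$E|V_j|^{2/5}\le(EV_j^2)^{1/5},\qquad E|V_j|^{2/5}\le\big(EV_j^2\xi_{n,j}^2\big)^{1/5}\big(E|\xi_{n,j}|^{-1/2}\big)^{4/5}.$$
With (10) and the arithmetic–geometric mean inequality, we obtain
$$\sum_{j\in B_2}EV_j^2\ge cn,\qquad\sum_{j\in B_2}EV_j^2\xi_{n,j}^2\ge cn.$$

For an estimator, take $\widehat\theta_j=\langle\widehat\rho\phi_j,\phi_j\rangle/\omega$. Its Bayes risk is at least $cn\omega^2\asymp n^{1-2\beta}$. For a predictor, take $\widehat\theta_j=\widehat X_j/(\omega X_{n,j})$. Its Bayes risk is at least $cn\omega^2\lambda_n\asymp n^{1-\alpha-2\beta}$. This completes the proof of Proposition 3. ∎

## 5. Innovations driven by Lévy white noise

ABR motivate known eigenvectors through differential equations driven by white noise. We now compute $\kappa$ for innovations of this kind when the noise has jumps.

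Let $H=L^2(0,1)$ and $\phi_j(x)=\sqrt2\sin(\pi jx)$. Let the $Z_t$ be independent copies of a centred Lévy process on $[0,1]$, with $EZ_t(1)^2=1$ and $EZ_t(1)^4<\infty$. Write
$$Z_t=\sqrt\tau\,B_t+J_t,\qquad0\le\tau\le1,$$
where $B_t$ is a standard Brownian motion and $J_t$ is the compensated sum of the jumps. For positive square-summable $\sigma_j$, set
$$\varepsilon_{t,j}=\sigma_j\int_0^1\phi_j\,dZ_t.\tag{18}$$
When $\sigma_j=(\pi j)^{-2s}$ with $s>1/4$, this is the solution of $(-\Delta)^s\varepsilon_t=\dot Z_t$ for the Dirichlet Laplacian. Assumption A1 holds, and A3 holds because the $\phi_j$ are uniformly bounded. The covariance operator does not depend on $\tau$.

**Proposition 4.** *For the innovations (18), $\kappa(\mu)=\tau\sigma_\varepsilon^2$. If $\tau=0$, there is a measurable function of $(X_0,X_1)$, depending only on $\mu$, that equals $\rho$ almost surely for every $\rho$ satisfying A2.*

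**Proof.** For $y\in H$, consider the partial sums
$$\sum_{j\le k}\frac{y_j}{\sigma_j}\int_0^x\phi_j .$$
At $y=\varepsilon_1$, they approximate $Z_1(x)$ with mean-square error $O(1/k)$. Along $k=2^i$, they therefore converge almost surely at all rational $x$. Let $\Lambda(y)$ be the limit path, extended by right continuity, whenever it exists. Then $\Lambda(\varepsilon_1)=Z_1$.

Suppose $\tau>0$. By the Lévy–Itô decomposition, $B_1$ is a measurable function of $Z_1$, and hence of $\varepsilon_1$. Gaussian integration by parts, given $J_1$, shows that
$$s_j(\varepsilon_1)=\frac1{\sigma_j\sqrt\tau}\int_0^1\phi_j\,dB_1$$
satisfies Lemma 1(i). Thus $v_j(\mu)=\tau\sigma_j^2$.

Suppose $\tau=0$. The function $w=\sum_j\rho_j\sigma_j^{-1}X_{0,j}\phi_j$ satisfies $E\|w\|^2=\sum_j\rho_j^2/(1-\rho_j^2)<\infty$. Therefore
$$\Lambda(X_1)(x)=Z_1(x)+\int_0^xw,$$
and this path has the same jumps as $Z_1$. Their compensated sum is $Z_1$. So $\varepsilon_1$ is a function of $X_1$ that does not involve $\rho$, and
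$$\rho_j=(X_{1,j}-\varepsilon_{1,j})/X_{0,j},\qquad\text{with }0/0=0.$$

It remains to check that $X_{0,j}\ne0$ almost surely when $\rho_j\ne0$. By a theorem of Lévy [1931], a convergent series of independent variables has no atoms if the product of their largest atom masses is zero. The terms $\rho_j^i\varepsilon_{-i,j}$ of $X_{0,j}$ all have the same largest atom mass, which is below one. Thus $\rho$ is recovered exactly, and $\kappa(\mu)=0$ by Proposition 2. ∎

## 6. Final comments

Among innovation laws with a given covariance, the Gaussian law is the only one at which the moment-based constant $\sigma_\varepsilon^2$ is optimal. Proposition 4 shows that every fraction of that constant occurs. Proposition 3 shows that, when the constant vanishes, all componentwise procedures can lose a power of $n$ in both estimation and prediction.

The convergence in Proposition 1 is uniform in $\rho$, but uniformity in $\mu$ is not claimed. The predictor (2) was designed to attain the limit, and its finite-sample behaviour has not been studied. The estimator of Section 4 uses $a$, $\beta$ and the exact norm of the innovations, and the exact recovery in Section 5 uses their law. Both require completely observed curves. The minimax rate for a general law with $\kappa(\mu)=0$ is not determined here.
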